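\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathscr{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\IG}{I_{\mathrm{G}}}
\newcommand{\Tmf}{\Theta_{\mathrm{mf}}}
\newcommand{\Tlat}{\Theta_{\mathrm{lat}}}

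\begin{document}
\title[Isoperimetry of Gibbs Measures]{Large Deviations Principle for Isoperimetry of Gibbs Measures: Metastability and Phase Coexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yu showed that in a high power of a weighted manifold with nonnegative
Bakry--\'Emery curvature, the least perimeter of an exponentially small set
is determined by a nonlinear log-Sobolev inequality. We solve this problem
for two classes of interacting spin systems, at every temperature.

We first prove a dimension-free equivalence on every complete weighted
probability manifold with curvature bounded below. The least squared ratio of
perimeter to volume, over a range of log-volumes, equals the least Fisher
information of a measure whose R\'enyi divergences all lie in that range, up
to a factor $1\pm\epsilon$, a bounded enlargement of the range and an
additive curvature term.

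We then evaluate this quantity for Gibbs measures with smooth interactions
and spins in a closed manifold. For mean-field models of low complexity it is
asymptotically attained by product measures. In the exchangeable case this
gives a one-spin formula for the isoperimetric rate function, whose zeros are
exactly the critical values of the free energy. The rate function can be
nonmonotone and discontinuous, and then Yu's formula fails. For
translation-invariant finite-range models on $\mathbb{Z}^d$, the squared rate
function is the least specific Fisher information at a given specific
relative entropy. It is positive and independent of the boundary condition.
If there are two translation-invariant Gibbs measures, the reciprocal of the
rate function is not integrable at zero.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Few isoperimetric problems can be solved exactly. Yu \cite{Yu25} discovered
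that for product measures the problem becomes solvable when the dimension is
large and the sets are exponentially small: the answer is the optimal tradeoff
between relative entropy and Fisher information on one factor. His argument
uses both independence and convexity. The Gibbs measures of statistical
mechanics generally have neither property, and at low temperature they may
satisfy no uniform log-Sobolev inequality at all. In this paper we determine
the large deviations asymptotics of their isoperimetric profiles. We begin
with the setup.

A \emph{weighted manifold} $(\X,\nu)$ is a smooth complete connected
Riemannian manifold of positive dimension with a probability measure
$\nu=e^{-V}\mathrm{vol}$, where $V$ is smooth. We write
$\Ric_V=\Ric+\Hess\,V$. The perimeter $\Per_\nu(A)$ is the infimum of
$\liminf_j\int|\nabla f_j|\dd\nu$ over Lipschitz functions
$f_j:\X\to[0,1]$ converging to $1_A$ in $L^1(\nu)$. For a smooth set it is the
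weighted area of the boundary. The isoperimetric profile and the
\emph{isoperimetric ratio} are
\[
I_\nu(a):=\inf_{\nu(A)=a}\Per_\nu(A),\qquad
R_\nu(L):=\frac{I_\nu(e^{-L})}{e^{-L}}\quad(L>0).
\]
For an interval $E\subset(0,\infty)$ put $R_\nu(E):=\inf_{L\in E}R_\nu(L)$.
For a probability measure $\mu=f\nu$, the relative entropy and the Fisher
information are
\[
D(\mu\|\nu):=\int f\ln f\dd\nu,\qquad
I(\mu\|\nu):=4\int|\nabla\sqrt f|^2\dd\nu .
\]
Both are $+\infty$ if $\mu$ has no density, and $I=+\infty$ if
$\sqrt f\notin W^{1,2}$. The best convex function $\theta$ in the nonlinear
log-Sobolev inequality $I\ge\theta(D)$ is
\[
\breve\Theta_\nu(L):=\inf\Big\{\int I(\mu\|\nu)\dd\pi(\mu):
\int D(\mu\|\nu)\dd\pi(\mu)\ge L\Big\},
\]
where $\pi$ runs over finitely supported laws of a random probability measure.
The theorem of \cite{Yu25}, in the form given in \cite{Yu26a}, says that if
$\nu_n=\sigma^{\otimes n}$ and $\sigma$ has $\Ric_V\ge0$, then
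\begin{equation}\label{eq:yu}
\lim_{n\to\infty}\frac{R_{\nu_n}(n\alpha)}{\sqrt n}
=\sqrt{\breve\Theta_\sigma(\alpha)},\qquad\alpha>0 .
\end{equation}

For a general sequence $(\X_n,\nu_n)$ the ratio can change abruptly with the
volume. As is usual in large deviations theory, we therefore first look at
windows. For $0<\delta<\alpha$ let
$E_{n,\delta}:=[n(\alpha-\delta),n(\alpha+\delta)]$, and define
\begin{equation}\label{eq:Lambda}
\underline\Lambda(\alpha):=\lim_{\delta\downarrow0}\liminf_{n\to\infty}
\frac{R_{\nu_n}(E_{n,\delta})}{\sqrt n}.
\end{equation}
Define $\overline\Lambda(\alpha)$ in the same way with $\limsup$. When the two
agree we write $\Lambda(\alpha)$ and call it the \emph{rate function}.
Statements about the exact volume $e^{-n\alpha}$ will be made separately.

\subsection{Main Results}

\subsubsection{Equivalence without Product Structure}

Relative entropy is an average, so it does not distinguish a measure living at
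one scale from a mixture of measures living at different scales. A set has
only one scale. This suggests the following restriction.

\begin{defn}
Let $E=[L_1,L_2]$. A probability measure $\mu=f\nu$ is \emph{$E$-flat} if
\[
\nu\{f>0\}\le e^{-L_1}\qquad\text{and}\qquad f\le e^{L_2}.
\]
Equivalently, its R\'enyi divergences from $\nu$ of all orders in $[0,\infty]$
lie in $E$. We put
\[
\Theta^\flat_\nu(E):=\inf\{I(\mu\|\nu):\mu\text{ is $E$-flat}\},\qquad
E^C:=[L_1-C,L_2+C].
\]
\end{defn}

\begin{thm}[Equivalence of Isoperimetry and Fisher Information]\label{thm:equiv}
For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ with the following
property. If $(\X,\nu)$ is a weighted manifold with $\Ric_V\ge-\kappa$,
$\kappa\ge0$, and $E\subset(C,\infty)$ is a compact interval, then
\[
(1-\epsilon)R_\nu(E^C)^2\le\Theta^\flat_\nu(E),\qquad
\Theta^\flat_\nu(E^C)\le(1+\epsilon)R_\nu(E)^2+C\kappa .
\]
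In particular, if $(\X_n,\nu_n)$ has $\Ric_V\ge-\kappa_n$ with
$\kappa_n=o(n)$, then for all $\alpha>0$,
\[
\underline\Lambda(\alpha)^2=\lim_{\delta\downarrow0}\liminf_{n\to\infty}
\frac1n\Theta^\flat_{\nu_n}(E_{n,\delta}),
\]
and the same holds for $\overline\Lambda$ with $\limsup$.
\end{thm}

The constant $C$ depends neither on the dimension nor on the volume. The next
statement shows how much of this information a nonlinear log-Sobolev
inequality retains: it sees the nondecreasing convex minorant of $R_\nu^2$.

\begin{cor}\label{cor:convex}
For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that the following
hold whenever $\Ric_V\ge-\kappa$ and $\theta:\mathbb R\to[0,\infty)$ is convex
and vanishes on $(-\infty,0]$.
\begin{enumerate}
\item If $R_\nu(L)^2\ge\theta(L)$ for all $L>0$, then
$I(\mu\|\nu)\ge(1-\epsilon)\theta(D(\mu\|\nu)-C)$ for all $\mu$ of finite
relative entropy.
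\item If $I(\mu\|\nu)\ge\theta(D(\mu\|\nu))$ for all such $\mu$, then
$(1+\epsilon)R_\nu(L)^2+C\kappa\ge\theta(L-C)$ for all $L>0$.
\end{enumerate}
\end{cor}

Our main purpose is to compute $\Lambda$ for Gibbs measures. From now on the
spin space $(\M,\sigma)$ is a \emph{closed} weighted manifold, with no
assumption on its curvature, and
\[
\nu_n=Z_n^{-1}e^{-H_n}\sigma^{\otimes n}\quad\text{on }\M^n,
\]
where $H_n$ is smooth and $\M^n$ has the product metric. The inverse
temperature is included in $H_n$ and is arbitrary.

\subsubsection{Mean-Field Models}

Let $\Hs$ be a separable Hilbert space and $\varphi\in C^2(\M;\Hs)$. Let $\K$
be the closed convex hull of $\varphi(\M)$, which is compact. Put
$T(\mathbf x):=(\varphi(x_1),\dots,\varphi(x_n))\in\K^n$.

\begin{condition}[Low Complexity]\label{cond:mf}
We have $H_n=G_n\circ T$, where $G_n$ is $C^2$ near $\K^n$. There are a
constant $K$, numbers $\epsilon_n\to0$ and orthogonal projections $\Pi_n$ of
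$\Hs^n$ of rank $o(n)$ such that, for $z,z'\in\K^n$,
\begin{gather*}
|\nabla G_n(z)|\le K\sqrt n,\qquad\|\Hess\,G_n(z)\|\le K,\\
|\nabla G_n(z)-\nabla G_n(z')|\le K|\Pi_n(z-z')|+\epsilon_n\sqrt n .
\end{gather*}
\end{condition}

\begin{example}[Quadratic Hamiltonians]
Let $\Hs=\mathbb R^r$ and $G_n(z)=\frac12\langle z,J_nz\rangle$, where the
symmetric matrices $J_n$ have bounded operator norms and
$\mathrm{tr}\,J_n^2=o(n)$. Take for $\Pi_n$ the spectral projection onto the
eigenvalues of modulus at least $\eta_n$, with $\eta_n\to0$ slowly. Then
Condition \ref{cond:mf} holds. This covers the $XY$ and Heisenberg models on
all regular graphs of diverging degree, with couplings divided by the degree.
\end{example}

\begin{example}[Exchangeable Hamiltonians]\label{ex:exch}
Let $U$ be $C^2$ near $\K$, and let
\begin{equation}\label{eq:exch}
H_n(\mathbf x)=nU\Big(\frac1n\sum_{i=1}^n\varphi(x_i)\Big).
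\end{equation}
Choose projections $Q_n$ of $\Hs$ of rank $o(n)$ increasing to the identity.
They converge uniformly on $\K$. Hence Condition \ref{cond:mf} holds with
$\Pi_nz=(Q_n\bar z,\dots,Q_n\bar z)$, where $\bar z=\frac1n\sum_iz_i$. Taking
$\varphi(x)=\delta_x$ in a Sobolev space of large negative order gives every
pair interaction $\frac1{2n}\sum_{i,j}W(x_i,x_j)$ with $W$ smooth and
symmetric.
\end{example}

Define
\[
\Theta_n^\otimes(E):=\inf\{I(\mu\|\nu_n):
\mu=\mu_1\otimes\dots\otimes\mu_n,\ D(\mu\|\nu_n)\in E\}.
\]

\begin{thm}[Large Deviations Principle for Mean-Field Models]\label{thm:mf}
Under Condition \ref{cond:mf}, for all $\alpha>0$,
\[
\underline\Lambda(\alpha)^2=\lim_{\delta\downarrow0}\liminf_{n\to\infty}
\frac1n\Theta_n^\otimes(E_{n,\delta}),
\]
and the same holds for $\overline\Lambda$ with $\limsup$. Moreover, restricting
the isoperimetric problem to the typical sets
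\begin{equation}\label{eq:typical}
\Big\{\mathbf x:\sum_{i=1}^n\ln\frac{\mathrm d\mu_i}{\mathrm d\sigma}(x_i)
+H_n(\mathbf x)>t\Big\},\qquad t\in\mathbb R,
\end{equation}
of product measures changes neither $\underline\Lambda$ nor $\overline\Lambda$.
\end{thm}

For the Hamiltonians \eqref{eq:exch} the formula reduces to one spin. The free
energy of $\mu\in\Pm(\M)$ is
\[
F(\mu):=D(\mu\|\sigma)+U\Big(\int\varphi\dd\mu\Big)-F_0,
\]
with $F_0$ chosen so that $\min F=0$. For $m\in\K$ let $\sigma_m$ be the
probability measure proportional to
$e^{-\langle\nabla U(m),\varphi\rangle}\sigma$. We call $\mu$ a \emph{critical
point} if $\mu=\sigma_m$ with $m=\int\varphi\dd\mu$, and then $F(\mu)$ is a
\emph{critical value}. The critical points are the stationary solutions of the
McKean--Vlasov equation. For a probability measure $\pi$ on $\Pm(\M)$, put
$m_\pi:=\iint\varphi\dd\mu\dd\pi(\mu)$ and
\begin{gather*}
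\mathcal F(\pi):=\int D(\mu\|\sigma)\dd\pi(\mu)+U(m_\pi)-F_0,\qquad
\mathcal I(\pi):=\int I(\mu\|\sigma_{m_\pi})\dd\pi(\mu),\\
\Tmf(\alpha):=\min\{\mathcal I(\pi):\mathcal F(\pi)=\alpha\}.
\end{gather*}
Here $\pi$ is the empirical distribution of the $n$ factors of a product
measure. It does not describe a mixture of phases.

\begin{thm}[Isoperimetry and Metastability]\label{thm:exch}
Let $H_n$ be given by \eqref{eq:exch}, and let $\alpha>0$.
\begin{enumerate}
\item $\Lambda(\alpha)=\sqrt{\Tmf(\alpha)}<\infty$.
\item $\Lambda(\alpha)=0$ if and only if $\alpha$ is a critical value of $F$.
\item If $\alpha$ is not a critical value, then the limit exists at the exact
volume:
\[
\lim_{n\to\infty}\frac{I_{\nu_n}(e^{-n\alpha})}{e^{-n\alpha}\sqrt n}
=\sqrt{\Tmf(\alpha)}.
\]
\item If $\alpha$ is a critical value and every critical point at that level
is a local minimum of $F$ in the weak topology, then
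$\liminf_{\beta\uparrow\alpha}\Lambda(\beta)>0=\Lambda(\alpha)$.
\end{enumerate}
\end{thm}

Thus the isoperimetric profile records the levels of all stationary states,
the unstable ones included. For $U=0$ we have $\Tmf=\breve\Theta_\sigma$, in
agreement with \eqref{eq:yu}.

\begin{example}[A Double Well]
Let $\M=\mathbb R/2\pi\mathbb Z$ with the uniform measure, $\varphi=\cos$, and
$U(m)=-\beta m^2/2-bm$, where $\beta>2$ and $b>0$ is small. There are three
critical points: the global minimum, a local minimum at a level $\alpha_1>0$,
and a saddle at a level $\alpha_2>\alpha_1$. So $\Lambda$ is positive on
$(0,\infty)\setminus\{\alpha_1,\alpha_2\}$, vanishes at $\alpha_1$ and
$\alpha_2$, and jumps at $\alpha_1$. The $n$-th power of the saddle has
relative entropy $n\alpha_2+o(n)$ and Fisher information $o(n)$, by
\eqref{eq:prodexch} below. Hence $\breve\Theta_{\nu_n}(n\alpha)=o(n)$ for all
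$\alpha<\alpha_2$, and the nonlinear log-Sobolev inequality of $\nu_n$ gives
the wrong answer on $(0,\alpha_2)\setminus\{\alpha_1\}$.
\end{example}

\subsubsection{Lattice Models}

Let $S\subset\mathbb Z^d$ be finite and $\Phi\in C^\infty(\M^S)$. Let $\nu_n$
be the Gibbs measure on a cube of $n$ sites for the formal Hamiltonian
$\sum_v\Phi(\mathbf x_{v+S})$. The boundary condition may be free, periodic or
an arbitrary fixed configuration, and it may vary with $n$. Let $\gamma_\ell$
be the measure with free boundary condition on $B_\ell=\{1,\dots,\ell\}^d$. For
a translation-invariant probability measure $\mu$ on $\M^{\mathbb Z^d}$, with
marginals $\mu_{B_\ell}$, the specific relative entropy and the specific Fisher
information are
\[
\mathsf h(\mu):=\lim_{\ell\to\infty}\ell^{-d}D(\mu_{B_\ell}\|\gamma_\ell),\qquad
\mathsf i(\mu):=\limsup_{\ell\to\infty}\ell^{-d}I(\mu_{B_\ell}\|\gamma_\ell).
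\]
The first limit exists \cite[Chapter 15]{Georgii}. Put
$\Tlat(\alpha):=\inf\{\mathsf i(\mu):\mathsf h(\mu)\ge\alpha\}$.

\begin{thm}[Large Deviations Principle for Lattice Models]\label{thm:lat}
For every $\alpha>0$,
\[
\lim_{n\to\infty}\frac{I_{\nu_n}(e^{-n\alpha})}{e^{-n\alpha}\sqrt n}
=\Lambda(\alpha)=\sqrt{\Tlat(\alpha)},\qquad
\Tlat(\alpha)=\lim_{\ell\to\infty}\ell^{-d}\breve\Theta_{\gamma_\ell}(\ell^d\alpha).
\]
The function $\Tlat$ is finite, convex and nondecreasing. There is a constant
$C$, depending on the model, such that $\Lambda(\alpha)\ge\exp(-C\alpha^{-d})$
for $0<\alpha\le1$.
\end{thm}

So, unlike a mean-field model, a finite-range model has a positive rate
function at every temperature. A phase transition is nevertheless visible in
the way $\Lambda$ tends to zero. Recall that a Gaussian-type isoperimetric
inequality gives $\Lambda(\alpha)\ge c\sqrt\alpha$.

\begin{thm}[Isoperimetry and Phase Coexistence]\label{thm:phase}
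If the lattice model has more than one translation-invariant Gibbs measure,
then
\[
\int_0^1\frac{\mathrm d\alpha}{\Lambda(\alpha)}=\infty,\qquad\text{and}\qquad
\Lambda(\alpha)\le C\alpha^{\frac12+\frac1{2d}}\quad(0<\alpha\le1).
\]
\end{thm}

\begin{example}[$XY$ and Heisenberg Models]
For the nearest-neighbour ferromagnet with spins in a circle or sphere,
Theorem \ref{thm:lat} applies at every temperature. If $d\ge3$ and the
temperature is low, there are several translation-invariant Gibbs measures
\cite{FSS}, and Theorem \ref{thm:phase} applies as well.
\end{example}

Theorem \ref{thm:equiv} also covers models on graphs of bounded degree with
uniformly smooth interactions, and quadratic Hamiltonians whose coupling
matrices have bounded norm. We have no explicit formula in this generality.

\begin{problem}
Compute $\Lambda$ for the Sherrington--Kirkpatrick model with vector spins, or
for a spin system on a random regular graph of fixed degree.
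\end{problem}

\subsection{Related Works}

\begin{itemize}\item\textbf{Isoperimetry}\end{itemize}
The closest works are \cite{Yu25,Yu26a}. The second removes a supplementary
hypothesis from \eqref{eq:yu}, treats moderate deviations, and proves
Statement 2 of Corollary \ref{cor:convex} for $\kappa=0$. Its proof uses
isoperimetric minimizers and the monotonicity of $R_\nu$, which fails in
general for $\kappa>0$. The sets \eqref{eq:typical} extend the conditional
typical sets of \cite{Yu25}. Exact results for product measures at fixed volume
are given in \cite{Yu26b}.

The passage from functional inequalities to isoperimetry under a curvature
bound goes back to Buser and Ledoux \cite{Ledoux}. E.~Milman
\cite{Milman09,Milman10} developed it for whole profiles, up to multiplicative
constants, and De Ponti and Mondino \cite{DM} found a sharp form of Buser's
inequality. In Theorem \ref{thm:equiv} the multiplicative loss tends to one and
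each range of volumes is treated separately.

\begin{itemize}\item\textbf{Log-Sobolev Inequalities for Gibbs Measures}\end{itemize}
For lattice models, uniform log-Sobolev inequalities are tied to spatial mixing
\cite{SZ}. For mean-field models they are tied to the shape of the free energy,
and fail when it has a nonminimizing critical point \cite{DGPS}. Isoperimetric
inequalities for discrete spins under Dobrushin-type conditions are proved in
\cite{CCZ}. Fisher information per particle appears in \cite{HS81,HM}. That
Gaussian concentration implies uniqueness of the translation-invariant Gibbs
measure was shown for discrete spins in \cite{CMRU}; Theorem \ref{thm:phase} is
an isoperimetric statement of the same kind. To our knowledge, the
isoperimetric rate function had not been determined for either of our two
classes of interacting models.

\begin{itemize}\item\textbf{Mean-Field Approximation}\end{itemize}
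The approximation of Gibbs measures of low complexity by product measures was
developed in \cite{CD,BM,Austin,Eldan}. The assumption
$\mathrm{tr}\,J_n^2=o(n)$ is from \cite{BM}. We borrow the device of
conditioning on a Gaussian observation from \cite{Eldan,EM}. Our task differs
from theirs in two respects. We must approximate a measure that is far from
equilibrium, and we must preserve its relative entropy without increasing its
Fisher information.

\subsection{Proof Idea and Paper Organization}

The lower bounds follow the chain
\[
\text{set}\ \longrightarrow\ \text{flat measure}\ \longrightarrow\
\text{product measure}.
\]
In Section \ref{sec:flat} we run the heat flow from a set for a time inversely
proportional to the square of its isoperimetric ratio. The two local
inequalities of Bakry and Ledoux are then nearly sharp at the same time, and a
truncation of the solution is a flat measure with the right Fisher information.

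In Section \ref{sec:product} we condition a flat measure on a noisy observation
of $\Pi_nT$, which makes the Hamiltonian almost additive. Flatness is essential
here. It guarantees that the conditioned measures have the same relative
entropy as the original one, so no convex envelope appears. A resampling of the
chain rule then produces a product measure.

Section \ref{sec:other} goes back from measures to sets by the coarea formula,
and passes from windows to exact volumes. Section \ref{sec:together} proves
Theorems \ref{thm:equiv}--\ref{thm:lat}. Theorem \ref{thm:phase} and Corollary
\ref{cor:convex} are proved in Appendices A and B.

\section{From Isoperimetry to Flat Measures}\label{sec:flat}

Let $\IG$ be the Gaussian isoperimetric profile. It is concave on $[0,1]$,
vanishes at the endpoints, and satisfies $\IG(s)\sim s\sqrt{2\ln(1/s)}$ as
$s\downarrow0$. Let $P_t$ be the semigroup generated by
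$\Delta-\nabla V\cdot\nabla$.

\begin{thm}[Bakry--Ledoux {\cite{BL}; see \cite[Sections 8.5--8.6]{BGL}}]\label{thm:BL}
Suppose $\Ric_V\ge-\kappa$. Put $c(t)=(e^{2\kappa t}-1)/\kappa$, or $c(t)=2t$ if
$\kappa=0$. For $t>0$ and $f:\X\to[0,1]$,
\begin{align}
\IG(P_tf)&\le P_t\sqrt{\IG(f)^2+c(t)|\nabla f|^2}&&\text{if $f$ is Lipschitz},
\label{eq:BL1}\\
|\nabla P_tf|^2&\le\Big(\frac1{c(t)}+\kappa\Big)\IG(P_tf)^2
&&\text{if $f$ is measurable}.\label{eq:BL2}
\end{align}
\end{thm}

\begin{prop}[From Sets to Flat Measures]\label{prop:flat}
For every $\epsilon>0$ there is $C=C(\epsilon)$ with the following property.
Suppose $\Ric_V\ge-\kappa$, and let $A$ have finite perimeter and measure
$a=e^{-L}\in(0,1)$. Then there is an $[L-C,L+C]$-flat measure $\mu$ with
\[
I(\mu\|\nu)\le(1+\epsilon)\Big(\frac{\Per_\nu(A)}a\Big)^2+C\kappa .
\]
\end{prop}

\begin{proof}
Put $R=\Per_\nu(A)/a$, which is positive because $\X$ is connected. The function
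$q(s)=\IG(s)/s$ is nonincreasing. Fix $\eta\in(0,1)$ and put $w=2\eta^{-3/2}$.
Since $q(s)\sim\sqrt{2\ln(1/s)}$, we can choose $s_0\in(0,1)$, depending only on
$\eta$, such that $s_1:=e^{-w}s_0$ satisfies
\[
q(s_1)\le(1+\eta)q(s_0).
\]
Choose $t$ so that $\sqrt{c(t)}\,R=(1-\eta)q(s_0)$, and put $u=P_t1_A$. Then
$0\le u\le1$ and $\int u\dd\nu=a$.

Integrate \eqref{eq:BL1} and apply it to a sequence of functions realizing the
perimeter of $A$. This gives $\int\IG(u)\dd\nu\le\sqrt{c(t)}\,\Per_\nu(A)$.
Hence
\[
q(s_0)\int_{\{u\le s_0\}}u\dd\nu\le\int\IG(u)\dd\nu\le(1-\eta)q(s_0)a,
\]
so that $\int_{\{u>s_0\}}u\dd\nu\ge\eta a$. Define
\[
\chi=\min\{1,w^{-1}\ln_+(u/s_1)\},\qquad g=\chi\sqrt u,\qquad
\mu=\frac{g^2}{\|g\|_2^2}\,\nu .
\]
We have $\|g\|_2^2\ge\eta a$ and $g\le1$. By Markov's inequality,
$\nu\{g>0\}\le a/s_1$. Thus $\mu$ is
$[L-\ln\frac1{s_1},L+\ln\frac1\eta]$-flat.

Put $b=q(s_1)(1/c(t)+\kappa)^{1/2}$. By \eqref{eq:BL2}, $|\nabla\ln u|\le b$ on
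$\{u>s_1\}$. Therefore $|\nabla g|\le b\,(g/2+\sqrt u/w)$ almost everywhere, and
\[
2\|\nabla g\|_2\le b\Big(\|g\|_2+\frac{2\sqrt a}w\Big)\le(1+\eta)\,b\,\|g\|_2 .
\]
It follows that
\[
I(\mu\|\nu)\le(1+\eta)^2b^2
\le(1+\eta)^4\Big(\frac{R^2}{(1-\eta)^2}+\kappa\,q(s_0)^2\Big).
\]
Choose $\eta$ small in terms of $\epsilon$.
\end{proof}

\section{From Flat Measures to Product Measures}\label{sec:product}

\subsection{Preliminaries}

From now on $C$ denotes a constant that depends only on the model and may change
from line to line. We shall often change the reference measure. If
$\nu'=e^\Psi\nu$ is a probability measure and $\Psi$ is $C^1$ on a closed
manifold, then
\begin{equation}\label{eq:perturb}
D(\mu\|\nu)=D(\mu\|\nu')+\E_\mu\Psi,\qquad
\sqrt{I(\mu\|\nu)}\le\sqrt{I(\mu\|\nu')}+\|\nabla\Psi\|_{L^2(\mu)}.
\end{equation}
The second formula is the triangle inequality in $L^2(\mu)$, and it is symmetric
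in $\nu$ and $\nu'$.

\begin{lem}\label{lem:sob}
For $\mu=f\sigma$ on $\M$,
\[
D(\mu\|\sigma)^2\le\int f\ln^2f\dd\sigma\le C\big(1+I(\mu\|\sigma)\big).
\]
The functional $I(\cdot\|\sigma)$ is weakly lower semicontinuous, and
$D(\cdot\|\sigma)$ is weakly continuous on each of its sublevel sets.
\end{lem}

\begin{proof}
The first inequality is Jensen's. For some $p>1$ the embedding
$W^{1,2}\subset L^{2p}$ is compact, and so $\|f\|_p\le C(1+I(\mu\|\sigma))$. We
have $f\ln^2f\le1$ where $f\le1$, and $\ln_+^2f\le Cf^{(p-1)/p}$. By Jensen's
inequality under $\mu$, $\int f^{(p-1)/p}\dd\mu\le\|f\|_p$. This gives the second
inequality. If $\mu_k\to\mu$ weakly with bounded Fisher information, then
$\sqrt{f_k}\to\sqrt f$ weakly in $W^{1,2}$ and strongly in $L^{2p}$. Both
continuity statements follow.
\end{proof}

The next lemma is the usual tensorization argument; compare \cite{PS}.

\begin{lem}\label{lem:chain}
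Let $\nu'=\nu'_1\otimes\dots\otimes\nu'_N$ be a product of probability measures
with positive $C^1$ densities on closed manifolds. Let $\mathbf X\sim\mu$ with
$I(\mu\|\nu')<\infty$. Let $\mu_i^{\mathbf x}$ be the law of $X_i$ given
$(X_1,\dots,X_{i-1})=(x_1,\dots,x_{i-1})$. Then
\[
\sum_i\E\,D(\mu_i^{\mathbf X}\|\nu'_i)=D(\mu\|\nu'),\qquad
\sum_i\E\,I(\mu_i^{\mathbf X}\|\nu'_i)\le I(\mu\|\nu').
\]
\end{lem}

\begin{proof}
The identity is the chain rule. Let $f=\mathrm d\mu/\mathrm d\nu'$, and let $f_i$
be the integral of $f$ over the coordinates after the $i$-th. The density of
$\mu_i^{\mathbf x}$ is $f_i/f_{i-1}$. By the Cauchy--Schwarz inequality,
\[
\E\,I(\mu_i^{\mathbf X}\|\nu'_i)=\int\frac{|\nabla_if_i|^2}{f_i}\dd\nu'
\le\int\frac{|\nabla_if|^2}f\dd\nu'.
\]
Sum over $i$.
\end{proof}

Assume Condition \ref{cond:mf} for the rest of this section. Write $\Pi=\Pi_n$
and $r_n=\mathrm{rank}\,\Pi_n$. The differential $\mathrm DT$ has operator norm at
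most $C$, so $|\nabla H_n|\le C\sqrt n$. By \eqref{eq:perturb},
\begin{equation}\label{eq:On}
I(\mu\|\nu_n)=O(n)\quad\Longleftrightarrow\quad I(\mu\|\sigma^{\otimes n})=O(n).
\end{equation}
For a tangent vector $v=(v_i)$,
\[
\Hess\,H_n(v,v)=\Hess\,G_n(\mathrm DTv,\mathrm DTv)
+\sum_i\langle\nabla_iG_n,\Hess\,\varphi(v_i,v_i)\rangle .
\]
Hence $\nu_n$ has $\Ric_V\ge-\kappa_n$ with
\begin{equation}\label{eq:kappa}
\kappa_n\le C\big(1+\max_i\sup|\nabla_iG_n|\big).
\end{equation}
This is $O(\sqrt n)$ in general, and $O(1)$ for the Hamiltonians \eqref{eq:exch}.

If $\mathbf V=(V_1,\dots,V_n)$ has independent $\K$-valued components, then
\begin{equation}\label{eq:var}
\mathrm{Var}\langle\xi,\mathbf V\rangle\le C|\xi|^2\quad(\xi\in\Hs^n),\qquad
\E|\Pi(\mathbf V-\E\mathbf V)|^2\le Cr_n .
\end{equation}
The second bound follows from the first by summing over an orthonormal basis of
the range of $\Pi$.

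\subsection{Linearizing the Hamiltonian}

For $z\in\K^n$, put $\xi=\nabla G_n(z)$. Let $\sigma^z$ be the product probability
measure proportional to $e^{-\langle\xi,T\rangle}\sigma^{\otimes n}$.

\begin{lem}\label{lem:lin}
Let $\mu$ and $z$ depend on $n$, with $I(\mu\|\sigma^{\otimes n})<\infty$ and
$\E_\mu|\Pi(T-z)|^2=o(n)$. Then
\begin{gather}
\E_\mu\big|H_n-G_n(z)-\langle\xi,T-z\rangle\big|=o(n),\label{eq:lin1}\\
\sqrt{I(\mu\|\nu_n)}=\sqrt{I(\mu\|\sigma^z)}+o(\sqrt n),\label{eq:lin2}\\
D(\mu\|\nu_n)=D(\mu\|\sigma^{\otimes n})+G_n(z)+\langle\xi,\E_\mu T-z\rangle
+\ln Z_n+o(n).\label{eq:lin3}
\end{gather}
\end{lem}

\begin{proof}
On the segment from $z$ to $T(\mathbf x)$ we have
\[
|\nabla G_n-\xi|\le\rho(\mathbf x):=K|\Pi(T(\mathbf x)-z)|+\epsilon_n\sqrt n,
\]
and $\|\rho\|_{L^2(\mu)}=o(\sqrt n)$. The segment has length at most $C\sqrt n$,
which gives \eqref{eq:lin1}. Next,
\[
\Big|\nabla\ln\frac{\mathrm d\sigma^z}{\mathrm d\nu_n}\Big|
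=\big|\mathrm DT^*(\nabla G_n(T)-\xi)\big|\le C\rho .
\]
Now \eqref{eq:perturb} gives \eqref{eq:lin2}. Together with \eqref{eq:lin1} it
also gives \eqref{eq:lin3}.
\end{proof}

\subsection{Constructing the Product Measure}

\begin{prop}[From Flat Measures to Product Measures]\label{prop:product}
Fix $\eta\in(0,1)$. For each $n$ in some infinite set, let $\mu$ be an
$[L_1,L_2]$-flat measure for $\nu_n$ with $I(\mu\|\nu_n)=O(n)$. Then there are
product measures $\tilde\mu$ such that
\[
L_1-o(n)\le D(\tilde\mu\|\nu_n)\le L_2+o(n),\qquad
I(\tilde\mu\|\nu_n)\le(1+\eta)^2I(\mu\|\nu_n)+o(n).
\]
\end{prop}

\begin{proof}
We may assume $r_n\ge1$. We use twice the fact that a nonnegative random
variable is at most $1+\eta$ times its mean with probability at least $\eta/2$.

\emph{Step 1: Gaussian observation.} Let $\mathbf X\sim\mu=f\nu_n$ and
$Y=\Pi T(\mathbf X)+W$, where $W$ is an independent standard Gaussian vector in
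the range of $\Pi$. The law $\mu_y$ of $\mathbf X$ given $Y=y$ has density
proportional to $f\exp(-\frac12|y-\Pi T|^2)$. At $(\mathbf X,Y)$, the gradient of
the logarithm of this density is $\nabla\ln f+\mathrm DT^*W$. Since $W$ is centered
and independent of $\mathbf X$,
\[
\E\,I(\mu_Y\|\nu_n)=I(\mu\|\nu_n)+\E|\mathrm DT^*W|^2\le I(\mu\|\nu_n)+Cr_n .
\]
The conditional mean of $\Pi T$ is at least as good an estimator as $Y$. So
\[
\E\,\E_{\mu_Y}|\Pi(T-\E_{\mu_Y}T)|^2\le\E|W|^2=r_n=o(n).
\]
Since $|T|^2\le Cn$, the capacity bound for the Gaussian channel shows that the
mutual information of $\mathbf X$ and $Y$ satisfies
\[
\E\,D(\mu_Y\|\mu)\le\frac{r_n}2\ln\Big(1+\frac{Cn}{r_n}\Big)=o(n).
\]
Finally, flatness gives for every $y$
\[
L_1\le D(\mu_y\|\nu_n)=D(\mu_y\|\mu)+\E_{\mu_y}\ln f\le D(\mu_y\|\mu)+L_2 .
\]
The first inequality holds because $\mu_y$ is carried by $\{f>0\}$.

By Markov's inequality we can thus choose $y$ so that $\mu':=\mu_y$ and
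$z:=\E_{\mu'}T$ satisfy
\begin{equation}\label{eq:step1}
\begin{gathered}
I(\mu'\|\nu_n)\le(1+\eta)I(\mu\|\nu_n)+o(n),\qquad
L_1\le D(\mu'\|\nu_n)\le L_2+o(n),\\
\E_{\mu'}|\Pi(T-z)|^2=o(n).
\end{gathered}
\end{equation}

\emph{Step 2: Resampling the chain rule.} Let $\mu_i^{\mathbf x}$ be the
conditional laws of Lemma \ref{lem:chain} for the measure $\mu'$. Take
\emph{independent} samples $\mathbf X^{(1)},\dots,\mathbf X^{(n)}$ from $\mu'$, and
form the random product measure
\[
\tilde\mu=\mu_1^{\mathbf X^{(1)}}\otimes\dots\otimes\mu_n^{\mathbf X^{(n)}}.
\]
Its factors are independent random measures. Lemma \ref{lem:chain} with reference
measure $\sigma^z$ gives $\E\,I(\tilde\mu\|\sigma^z)\le I(\mu'\|\sigma^z)$. Hence,
with probability at least $\eta/2$,
\begin{equation}\label{eq:step2a}
I(\tilde\mu\|\sigma^z)\le(1+\eta)I(\mu'\|\sigma^z).
\end{equation}
With reference measure $\sigma^{\otimes n}$, the same lemma gives
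$\E\,D(\tilde\mu\|\sigma^{\otimes n})=D(\mu'\|\sigma^{\otimes n})$. By independence,
Lemmas \ref{lem:sob} and \ref{lem:chain}, and \eqref{eq:On},
\[
\mathrm{Var}\,D(\tilde\mu\|\sigma^{\otimes n})
\le C\sum_i\big(1+\E\,I(\mu_i^{\mathbf X^{(i)}}\|\sigma)\big)
\le C\big(n+I(\mu'\|\sigma^{\otimes n})\big)=O(n).
\]
The random vector $\tilde z=\E_{\tilde\mu}T$ has independent $\K$-valued components
and mean $z$. Apply \eqref{eq:var} to $\tilde z$, and then to $T$ under
$\tilde\mu$. Since $|\xi|\le K\sqrt n$, we find that with probability tending to
one,
\begin{equation}\label{eq:step2b}
\begin{gathered}
D(\tilde\mu\|\sigma^{\otimes n})=D(\mu'\|\sigma^{\otimes n})+o(n),\qquad
\langle\xi,\tilde z-z\rangle=o(n),\\
\E_{\tilde\mu}|\Pi(T-z)|^2=o(n).
\end{gathered}
\end{equation}

\emph{Step 3: Conclusion.} Fix a realization satisfying \eqref{eq:step2a} and
\eqref{eq:step2b}. Lemma \ref{lem:lin} applies to both $\mu'$ and $\tilde\mu$, with
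the same point $z$. By \eqref{eq:lin3},
$D(\tilde\mu\|\nu_n)=D(\mu'\|\nu_n)+o(n)$. By \eqref{eq:lin2} and
\eqref{eq:step2a}, $I(\tilde\mu\|\nu_n)\le(1+\eta)I(\mu'\|\nu_n)+o(n)$. Combine
these with \eqref{eq:step1}.
\end{proof}

\section{The Other Direction: From Fisher Information to Isoperimetry}\label{sec:other}

\subsection{Level Sets}

The following is Cheeger's coarea argument with control of the volume on both
sides. It is close to the second proof of the upper bound in
\cite[Section 6]{Yu25}.

\begin{lem}\label{lem:level}
Let $(\X,\nu)$ be a weighted manifold, and let $\mu=f\nu$ have finite Fisher
information. Suppose $p:=\mu\{L_1\le\ln f\le L_2\}>2\eta>0$. Then some level set
$A=\{f>s\}$ satisfies
\[
L_1-\ln\frac1\eta\le\ln\frac1{\nu(A)}\le L_2+\ln\frac1\eta,\qquad
\frac{\Per_\nu(A)}{\nu(A)}\le\frac{\sqrt{I(\mu\|\nu)}}{p-2\eta}.
\]
\end{lem}

\begin{proof}
Put $v(s)=\nu\{f>s\}$ and $\Sigma_0=[\eta e^{L_1},e^{L_2}]$. Then
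\[
\int_{\Sigma_0}v(s)\dd s\ge\int_{\{L_1\le\ln f\le L_2\}}(f-\eta e^{L_1})\dd\nu
\ge(1-\eta)p\ge p-\eta .
\]
Let $\Sigma=\{s\in\Sigma_0:v(s)\ge\eta e^{-L_2}\}$. The other levels contribute at
most $\eta$, so $\int_\Sigma v\ge p-2\eta$. For $s\in\Sigma$ we also have
$v(s)\le1/s\le e^{-L_1}/\eta$. By the coarea formula and the Cauchy--Schwarz
inequality,
\[
\int_\Sigma\Per_\nu\{f>s\}\dd s\le\int|\nabla f|\dd\nu\le\sqrt{I(\mu\|\nu)}.
\]
Some $s\in\Sigma$ therefore has the required ratio.
\end{proof}

\begin{prop}[From Product Measures to Sets]\label{prop:sets}
Assume Condition \ref{cond:mf}. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ satisfy
$I(\mu\|\nu_n)=O(n)$. Then there are sets $A$ of the form \eqref{eq:typical} with
\[
\ln\frac1{\nu_n(A)}=D(\mu\|\nu_n)+o(n),\qquad
\frac{\Per_{\nu_n}(A)}{\nu_n(A)}\le(1+o(1))\sqrt{I(\mu\|\nu_n)}.
\]
\end{prop}

\begin{proof}
We have
\[
\ln\frac{\mathrm d\mu}{\mathrm d\nu_n}
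=\sum_i\ln\frac{\mathrm d\mu_i}{\mathrm d\sigma}(x_i)+H_n+\ln Z_n .
\]
Under $\mu$ the sum has variance $O(n)$, by Lemma \ref{lem:sob} and \eqref{eq:On}.
By \eqref{eq:var}, Lemma \ref{lem:lin} applies with $z=\E_\mu T$, and
$\langle\xi,T\rangle$ has variance $O(n)$. Hence $\E_\mu|H_n-\E_\mu H_n|=o(n)$ by
\eqref{eq:lin1}. Thus $\ln(\mathrm d\mu/\mathrm d\nu_n)$ is within $o(n)$ of its
mean $D(\mu\|\nu_n)$ with probability tending to one. Apply Lemma
\ref{lem:level} with $\eta=1/n$.
\end{proof}

\subsection{From Windows to Exact Volumes}

We use one result from geometric measure theory. It comes from the second
variation of an isoperimetric minimizer with unit normal speed.

\begin{thm}[Bayle {\cite[Chapter 3]{Bayle}}; see also \cite{Morgan}]\label{thm:bayle}
On a closed weighted manifold with $\Ric_V\ge-\kappa$, the profile $I_\nu$ is
continuous and positive on $(0,1)$, and $I_\nu''\le\kappa/I_\nu$ there in the sense
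of distributions.
\end{thm}

\begin{prop}\label{prop:exact}
Let $(\X_n,\nu_n)$ be closed weighted manifolds with $\Ric_V\ge-\kappa$ for a fixed
$\kappa\ge0$. If $\underline\Lambda(\alpha)>0$, then
\[
\underline\Lambda(\alpha)\le\liminf_{n\to\infty}\frac{R_{\nu_n}(n\alpha)}{\sqrt n}
\le\limsup_{n\to\infty}\frac{R_{\nu_n}(n\alpha)}{\sqrt n}
\le\liminf_{\beta\downarrow\alpha}\overline\Lambda(\beta).
\]
\end{prop}

\begin{proof}
Only the last inequality needs proof. There are $c,\delta_0>0$ such that
$R_{\nu_n}\ge c\sqrt n$ on $E_{n,\delta_0}$ for all large $n$. Put
\[
a_0=e^{-n\alpha},\qquad a_2=e^{-n(\alpha+\delta_0)},\qquad
\tau=\frac\kappa{c\sqrt n}.
\]
By Theorem \ref{thm:bayle}, $I_{\nu_n}''(a)\le\tau/a$ on $(a_2,a_0)$. So
$\psi(a):=I_{\nu_n}(a)+\tau a\ln(a_0/a)$ is concave and nonnegative on $[a_2,a_0]$.
For $a_1\in(a_2,a_0)$ this gives $\psi(a_1)\ge(a_1-a_2)\psi(a_0)/a_0$, that is,
\[
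\frac{I_{\nu_n}(a_0)}{a_0}\le\frac{a_1}{a_1-a_2}
\Big(\frac{I_{\nu_n}(a_1)}{a_1}+\tau\ln\frac{a_0}{a_1}\Big).
\]
Fix $\beta\in(\alpha,\alpha+\delta_0/2)$ and $0<\delta<\beta-\alpha$. Let $a_1$
minimize $I_{\nu_n}(a)/a$ subject to $|\ln(1/a)-n\beta|\le n\delta$. Then
$a_2/a_1\to0$ and $\ln(a_0/a_1)\le2n(\beta-\alpha)$. Hence
\[
\limsup_{n\to\infty}\frac{R_{\nu_n}(n\alpha)}{\sqrt n}
\le\overline\Lambda(\beta)+\frac{2\kappa}c(\beta-\alpha).
\]
Let $\beta\downarrow\alpha$.
\end{proof}

\section{Putting Everything Together}\label{sec:together}

\subsection{Proof of Theorem \ref{thm:equiv}}

The second inequality is Proposition \ref{prop:flat}. For the first, let
$\mu=f\nu$ be $[L_1,L_2]$-flat with finite Fisher information, and let
$0<\eta<1/3$. Then
\[
\mu\{f<\eta e^{L_1}\}\le\eta e^{L_1}\nu\{f>0\}\le\eta .
\]
Apply Lemma \ref{lem:level} to the interval $[L_1-\ln\frac1\eta,L_2]$, for which
$p\ge1-\eta$. If $C\ge2\ln\frac1\eta$, we obtain
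$(1-3\eta)R_\nu(E^C)\le\sqrt{I(\mu\|\nu)}$. Choose $\eta$ small in terms of
$\epsilon$.

For the last assertion, note that $E_{n,\delta}^C\subset E_{n,2\delta}$ for large
$n$. Let $n\to\infty$, then $\delta\downarrow0$, and then $\epsilon\downarrow0$.
\qed

\subsection{Proof of Theorem \ref{thm:mf}}

Fix $0<\delta<\alpha/2$ and $\epsilon\in(0,1)$. Along any subsequence on which
$R_{\nu_n}(E_{n,\delta})=O(\sqrt n)$, Propositions \ref{prop:flat} and
\ref{prop:product}, together with \eqref{eq:kappa}, give
\[
\Theta_n^\otimes(E_{n,2\delta})\le(1+\epsilon)^3R_{\nu_n}(E_{n,\delta})^2+o(n).
\]
Along any subsequence on which $\Theta_n^\otimes(E_{n,\delta})=O(n)$, Proposition
\ref{prop:sets} gives
\[
R_{\nu_n}(E_{n,2\delta})^2\le\Theta_n^\otimes(E_{n,\delta})+o(n),
\]
and the sets that prove this have the form \eqref{eq:typical}. Divide by $n$, take
lower or upper limits, and let $\delta,\epsilon\downarrow0$. \qed

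\subsection{Proof of Theorem \ref{thm:exch}}

\emph{Step 1: Compactness.} Suppose that $\mathcal I(\pi_k)$ is bounded and
$\pi_k\to\pi$ weakly. We claim that
\begin{equation}\label{eq:compact}
\mathcal F(\pi_k)\to\mathcal F(\pi),\qquad
\mathcal I(\pi)\le\liminf_k\mathcal I(\pi_k).
\end{equation}
Indeed, $m_{\pi_k}\to m_\pi$. By \eqref{eq:perturb}, replacing $\sigma_m$ by
$\sigma_{m'}$ changes $\sqrt{I(\mu\|\sigma_m)}$ by at most $C|m-m'|$, uniformly in
$\mu$. The assertion about $\mathcal I$ now follows from the lower semicontinuity of
Fisher information. Also $B:=\sup_k\int I(\mu\|\sigma)\dd\pi_k$ is finite.

For $\epsilon>0$, consider the function $D(\cdot\|\sigma)-\epsilon I(\cdot\|\sigma)$,
set equal to $-\infty$ where $I=\infty$. By Lemma \ref{lem:sob} it is bounded above
and upper semicontinuous. Hence
\[
\limsup_k\int D(\mu\|\sigma)\dd\pi_k\le\int D(\mu\|\sigma)\dd\pi+\epsilon B.
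\]
Since $D$ is also lower semicontinuous, \eqref{eq:compact} follows.

There is a $\pi$ with $\mathcal F(\pi)=\alpha$ and $\mathcal I(\pi)<\infty$. To
find one, interpolate between the point masses at a minimizer of $F$, which is a
critical point, and at a smooth measure of large entropy. As $\Pm(\Pm(\M))$ is
compact, \eqref{eq:compact} shows that the minimum defining $\Tmf(\alpha)$ is
attained and that
\begin{equation}\label{eq:lsc}
\lim_{\delta\downarrow0}\inf\{\mathcal I(\pi):|\mathcal F(\pi)-\alpha|\le\delta\}
=\Tmf(\alpha).
\end{equation}

\emph{Step 2: Statement 1.} By Sanov's theorem and Varadhan's lemma,
$\frac1n\ln Z_n\to-F_0$. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$, and put
$\pi_n=\frac1n\sum_i\delta_{\mu_i}$ and $z=\E_\mu T$. Then $G_n(z)=nU(m_{\pi_n})$
and $\sigma^z=\sigma_{m_{\pi_n}}^{\otimes n}$. If either $I(\mu\|\nu_n)/n$ or
$\mathcal I(\pi_n)$ is bounded, then \eqref{eq:var} and Lemma \ref{lem:lin} give
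\begin{equation}\label{eq:prodexch}
D(\mu\|\nu_n)=n\mathcal F(\pi_n)+o(n),\qquad
I(\mu\|\nu_n)=n\mathcal I(\pi_n)+o(n).
\end{equation}
With Theorem \ref{thm:mf} and \eqref{eq:lsc}, this proves
$\underline\Lambda(\alpha)^2\ge\Tmf(\alpha)$.

Conversely, let $\pi$ be a minimizer, and sample $\mu_1,\mu_2,\dots$ independently
from $\pi$. By the strong law of large numbers and \eqref{eq:perturb}, almost
surely $\mathcal F(\pi_n)\to\alpha$ and $\mathcal I(\pi_n)\to\mathcal I(\pi)$. So
$\overline\Lambda(\alpha)^2\le\Tmf(\alpha)$.

\emph{Step 3: Statements 2--4.} Since $\M$ is connected, $\mathcal I(\pi)=0$ if and
only if $\pi$ is the point mass at $\sigma_{m_\pi}$, that is, at a critical point.
As the minimum is attained, Statement 2 follows.

For Statement 3, let $\pi$ be a minimizer. Put
$\pi^\lambda=(1-\lambda)\pi+\lambda\delta_{\mu_*}$, where $\mu_*$ has a smooth
positive density. The function $U$ is Lipschitz on $\K$. So, if $D(\mu_*\|\sigma)$
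is large enough, $\mathcal F(\pi^\lambda)>\alpha$ for all $\lambda\in(0,1]$. As
$\lambda\downarrow0$ we have $\mathcal F(\pi^\lambda)\to\alpha$ and
$\mathcal I(\pi^\lambda)\to\mathcal I(\pi)$. Thus
$\liminf_{\beta\downarrow\alpha}\Tmf(\beta)\le\Tmf(\alpha)$. By \eqref{eq:kappa} and
Statement 2, Proposition \ref{prop:exact} applies and gives Statement 3.

If Statement 4 failed, there would be $\pi_k$ with $\mathcal F(\pi_k)<\alpha$,
$\mathcal F(\pi_k)\to\alpha$ and $\mathcal I(\pi_k)\to0$. By \eqref{eq:compact}, a
subsequence converges to $\delta_\mu$, where $\mu$ is a critical point at level
$\alpha$. The barycenters $\bar\mu_k=\int\mu'\dd\pi_k(\mu')$ converge weakly to
$\mu$. By convexity of relative entropy,
$F(\bar\mu_k)\le\mathcal F(\pi_k)<\alpha$. This contradicts the local minimality
of $\mu$. \qed

\subsection{Proof of Theorem \ref{thm:lat}}

Each spin appears in boundedly many terms of the Hamiltonian. Hence $\nu_n$ has
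$\Ric_V\ge-\kappa$ with $\kappa$ independent of $n$. Put
\[
\Theta_\ell(\alpha):=\ell^{-d}\breve\Theta_{\gamma_\ell}(\ell^d\alpha).
\]
These functions are convex and nondecreasing, and they vanish for $\alpha\le0$.
Testing with powers of one smooth measure of large entropy shows that they are
bounded on bounded intervals, uniformly in $\ell$. By convexity they are also
uniformly Lipschitz on bounded intervals.

Fix $\ell$. Place $N=(1-o(1))n\ell^{-d}$ disjoint translates of $B_\ell$, called
blocks, on a regular grid in the cube. This leaves $o(n)$ sites uncovered. Let
$\nu'_n$ be the product of $\gamma_\ell$ over the blocks and of $\sigma$ over the
uncovered sites. The two Hamiltonians differ by $O(n/\ell)$ terms. So, for large
$n$, the function $\Psi=\ln(\mathrm d\nu'_n/\mathrm d\nu_n)$ satisfies
\begin{equation}\label{eq:block}
|\Psi|\le Cn/\ell,\qquad|\nabla\Psi|^2\le Cn/\ell,
\end{equation}
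with $C$ independent of $\ell$ and of the boundary condition.

\emph{Step 1: Lower bound.} Suppose $D(\mu\|\nu_n)\ge n\beta$ and
$I(\mu\|\nu_n)=O(n)$. Apply Lemma \ref{lem:chain} to the product $\nu'_n$. By Lemma
\ref{lem:sob} and the Cauchy--Schwarz inequality, the $o(n)$ uncovered sites
contribute $o(n)$ to the entropy. So the blocks contribute at least
$n(\beta-C/\ell)-o(n)$. Jensen's inequality gives
\[
I(\mu\|\nu'_n)\ge n\,\Theta_\ell(\beta-C/\ell)-o(n).
\]
Apply this to the flat measures of Theorem \ref{thm:equiv}, and use
\eqref{eq:perturb} and \eqref{eq:block}. We get
\[
\underline\Lambda(\alpha)\ge\sqrt{\Theta_\ell(\alpha-C/\ell)}-C/\sqrt\ell .
\]
Therefore $\underline\Lambda(\alpha)^2\ge\limsup_\ell\Theta_\ell(\alpha)$.

\emph{Step 2: Upper bound.} Fix $\eta>0$. Choose a finitely supported $\pi$ with
\begin{equation}\label{eq:pi}
\int D(\mu\|\gamma_\ell)\dd\pi=\ell^d\alpha,\qquad
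\int I(\mu\|\gamma_\ell)\dd\pi\le\ell^d(\Theta_\ell(\alpha)+\eta).
\end{equation}
Equality in the first condition is arranged by mixing with $\delta_{\gamma_\ell}$.
Assign the atoms of $\pi$ to the blocks, asymptotically in the proportions given by
$\pi$. Put $\sigma$ on the uncovered sites, and let $\mu$ be the product measure. By
the law of large numbers and \eqref{eq:block},
\[
\mu\Big\{\Big|\ln\frac{\mathrm d\mu}{\mathrm d\nu_n}-n\alpha\Big|\le\frac{2Cn}\ell\Big\}\to1,
\qquad
\sqrt{\frac{I(\mu\|\nu_n)}n}\le\sqrt{\Theta_\ell(\alpha)+\eta}+\frac C{\sqrt\ell}+o(1).
\]
By Lemma \ref{lem:level}, the last right side also bounds
$R_{\nu_n}(E_{n,\delta})/\sqrt n$ whenever $\ell\ge3C/\delta$. Hence
$\overline\Lambda(\alpha)^2\le\liminf_\ell\Theta_\ell(\alpha)$.

Together with Step 1, this shows that $\Theta_\infty:=\lim_\ell\Theta_\ell$ exists
and equals $\Lambda^2$. It is finite, convex, nondecreasing and continuous.

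\emph{Step 3: The variational formula.} If $\mu$ is translation invariant and
$\mathsf h(\mu)\ge\alpha$, then
\[
\ell^{-d}I(\mu_{B_\ell}\|\gamma_\ell)
\ge\Theta_\ell\big(\ell^{-d}D(\mu_{B_\ell}\|\gamma_\ell)\big).
\]
Letting $\ell\to\infty$ gives $\mathsf i(\mu)\ge\Theta_\infty(\alpha)$. Thus
$\Tlat\ge\Theta_\infty$.

Conversely, take $\pi$ as in \eqref{eq:pi} with $\alpha+\eta$ in place of $\alpha$.
For each atom of $\pi$, place independent copies of it on the blocks of a tiling of
$\mathbb Z^d$. Average these measures over $\pi$ and over the $\ell^d$ shifts of the
tiling, and call the result $\mu$. It is translation invariant.

Consider the marginal of $\mu$ on a cube of $n$ sites. In each component, the $o(n)$
incomplete blocks contribute $o(n)$ to the entropy and to the Fisher information.
Averaging over finitely many components changes the mean relative entropy by $O(1)$,
and does not increase the mean Fisher information. By \eqref{eq:perturb} and
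\eqref{eq:block},
\[
\mathsf h(\mu)\ge\alpha+\eta-C/\ell,\qquad
\sqrt{\mathsf i(\mu)}\le\sqrt{\Theta_\ell(\alpha+\eta)+\eta}+C/\sqrt\ell .
\]
Let $\ell\to\infty$ and then $\eta\downarrow0$. This gives $\Tlat\le\Theta_\infty$.

\emph{Step 4: Positivity.} The error $C/\sqrt\ell$ in Step 1 is too large for this
purpose, so we use the true conditional measures. Regard each uncovered site as a
block. Let $\mu_{b|\mathbf x}$ and $\nu_{b|\mathbf x}$ be the laws of block $b$ given
all the other spins, under $\mu$ and $\nu_n$ respectively. Then
\[
I(\mu\|\nu_n)=\sum_b\E_\mu I(\mu_{b|\mathbf X}\|\nu_{b|\mathbf X}).
\]
The density of $\nu_{b|\mathbf x}$ with respect to $\sigma^{\otimes b}$ lies between
$e^{-C\ell^d}$ and $e^{C\ell^d}$. The closed manifold $\M$ satisfies a log-Sobolev
inequality. By tensorization and the Holley--Stroock perturbation lemma
\cite[Chapter 5]{BGL},
\[
I(\cdot\|\nu_{b|\mathbf x})\ge e^{-C\ell^d}D(\cdot\|\nu_{b|\mathbf x}).
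\]
Let $\nu'_b$ be the factor of $\nu'_n$ on $b$. The chain rule and the convexity of
relative entropy give
\[
D(\mu\|\nu'_n)\le\sum_b\E_\mu D(\mu_{b|\mathbf X}\|\nu'_b).
\]
Moreover, $|\ln(\mathrm d\nu_{b|\mathbf x}/\mathrm d\nu'_b)|\le C\ell^{d-1}$.
Combining these facts with \eqref{eq:block}, we obtain for large $n$
\[
I(\mu\|\nu_n)\ge e^{-C\ell^d}\big(D(\mu\|\nu_n)-Cn/\ell\big).
\]
By Theorem \ref{thm:equiv}, $\Lambda(\alpha)^2\ge e^{-C\ell^d}(\alpha-C/\ell)$.
Taking $\ell=\lceil2C/\alpha\rceil$ gives the stated lower bound.

Finally, $\Lambda$ is positive and continuous on $(0,\infty)$. Proposition
\ref{prop:exact} therefore gives the limit at the exact volume. \qed

\section*{Appendix A: Proof of Theorem \ref{thm:phase}}

We construct exponentially many sets that are not too small and are far apart. One
of them must then grow slowly.

By ergodic decomposition \cite[Chapter 14]{Georgii}, there are two distinct ergodic
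Gibbs measures $\mu^+$ and $\mu^-$. Choose a smooth function $g$ of finitely many
spins with $\E_{\mu^\pm}g=\pm1$. Let $\bar g$ be $\ell^{-d}$ times the sum of those
translates of $g$ that depend only on the spins in $B_\ell$. Then
$|\nabla\bar g|\le C\ell^{-d/2}$.

By the ergodic theorem, $\mu^\pm\{\pm\bar g\ge\frac12\}\ge\frac12$ for all large
$\ell$. The marginal on $B_\ell$ of any Gibbs measure is at most
$e^{C\ell^{d-1}}\gamma_\ell$. Hence
\[
\gamma_\ell\{\pm\bar g\ge\tfrac12\}\ge e^{-C\ell^{d-1}}.
\]
Fix such an $\ell$, and use the $N$ blocks from the proof of Theorem \ref{thm:lat}.
For $\omega\in\{\pm1\}^N$ put
\[
A_\omega=\{\mathbf x:\omega_b\,\bar g(\mathbf x_b)\ge\tfrac12
\text{ for every block }b\}.
\]
By \eqref{eq:block}, $\nu_n(A_\omega)\ge e^{-C_1n/\ell}$, with $C_1$ independent of
$\ell$.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of
$\{\pm1\}^N$. A greedy choice therefore gives at least $e^{N/8}$ words that pairwise
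differ in at least $N/4$ places. Each differing block contributes at least
$\ell^d/C$ to the squared distance between the corresponding sets. So these sets are
at distance at least $3\rho\sqrt n$ from one another, where $\rho>0$ does not depend
on $\ell$. Their $\rho\sqrt n$-enlargements are disjoint. Hence one of the sets, say
$A$, has an enlargement of measure at most $e^{-N/8}$.

Let $v(t)$ be the measure of the $t$-enlargement of $A$. The coarea formula for the
distance to $A$ gives $v'(t)\ge I_{\nu_n}(v(t))$ for almost every
$t\in(0,\rho\sqrt n)$. Since $v$ is nondecreasing, for large $n$ we get
\[
\rho\sqrt n\le\int_{v(0)}^{v(\rho\sqrt n)}\frac{\mathrm da}{I_{\nu_n}(a)}
\le\int_{\ell^{-d}/9}^{C_1/\ell}\frac{n\dd\alpha}{R_{\nu_n}(n\alpha)} .
\]
The function $\Lambda$ is continuous and positive. By \eqref{eq:Lambda} and
compactness, $R_{\nu_n}(n\alpha)\ge(1-o(1))\sqrt n\,\Lambda(\alpha)$ uniformly on the
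interval of integration. Consequently, for all large $\ell$,
\[
\int_{\ell^{-d}/9}^{C_1/\ell}\frac{\mathrm d\alpha}{\Lambda(\alpha)}\ge\rho .
\]
These intervals shrink to zero, so $\int_0^1\mathrm d\alpha/\Lambda(\alpha)=\infty$.

Since $\Lambda^2=\Theta_\infty$ is convex and $\Theta_\infty(0)=0$, the function
$\Lambda(\alpha)/\sqrt\alpha$ is nondecreasing. For $\alpha\le\ell^{-d}/9$, the last
display therefore gives
\[
\rho\le\frac{\sqrt\alpha}{\Lambda(\alpha)}\cdot2\sqrt{C_1/\ell}.
\]
Taking $\ell=\lfloor(9\alpha)^{-1/d}\rfloor$ proves
$\Lambda(\alpha)\le C\alpha^{1/2+1/(2d)}$ for small $\alpha$. Increasing $C$ extends
the bound to $(0,1]$. \qed

\section*{Appendix B: Proof of Corollary \ref{cor:convex}}

The function $\theta$ is nondecreasing. Statement 2 follows from Proposition
\ref{prop:flat}, because the flat measure there has $D(\mu\|\nu)\ge L-C$.

For Statement 1 we use Maz'ya's truncation method. Suppose that $u\in W^{1,2}$ is
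nonnegative and $\nu\{u>0\}\le e^{-L}$. Cheeger's argument, that is, the coarea
formula for $u^2$ followed by the Cauchy--Schwarz inequality, gives
\[
4\int|\nabla u|^2\dd\nu\ge\theta(L)\int u^2\dd\nu .
\]
This is trivial for $L\le0$.

Let $\mu=g^2\nu$ have finite Fisher information, with $g\ge0$. Fix $w>0$ and
$s\in[0,1]$. For $k\in\mathbb Z$ put $t_k=e^{w(k+s)}$ and
$u_k=\min\{(g-t_k)_+,\,t_{k+1}-t_k\}$. Then $\nu\{u_k>0\}\le t_k^{-2}$ and
$\sum_k|\nabla u_k|^2=|\nabla g|^2$. Hence
\[
I(\mu\|\nu)\ge\sum_k\theta(2\ln t_k)\int u_k^2\dd\nu .
\]
At a point where $g>0$, keep only the index $k$ with $t_k<g\le t_{k+1}$. For this
index, $2\ln t_k\ge\ln g^2-2w$ and $u_k=g(1-e^{-wy})$, where $y=w^{-1}\ln(g/t_k)$. If
$s$ is uniform on $[0,1]$, then so is $y$, and $\E(1-e^{-wy})^2\ge1-2/w$. Take
$w=2/\epsilon$. Averaging over $s$ and using Jensen's inequality, we obtain
\[
I(\mu\|\nu)\ge(1-\epsilon)\int\theta(\ln g^2-2w)\dd\mu
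\ge(1-\epsilon)\,\theta\big(D(\mu\|\nu)-2w\big).
\]
This proves Statement 1. \qed

\end{document}
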